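# Exactly Equitable Local DER Control on Linearized Radial Feeders: Designs and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—Local controllers for distributed energy resources (DERs) can be trained with a penalty that asks the active power setpoints to be orthogonal to protected features, such as the distance from the substation. We ask when this penalty can vanish on an open set of loads, given that each DER sees only its own voltage and load. We consider linearized radial feeders and Lipschitz controllers that are non-increasing in voltage, with negative Volt/Watt slopes. If loads vary only at DER buses and no DER saturates, any one feature can be protected exactly with active power, and any two with active and reactive power, for almost all droop slopes. For an arbitrary DER placement, we give a combinatorial formula for the largest number of features that can be protected together. It is always exact for active power control, and exact for almost all line lengths under joint control. On a line of $N$ DER buses it equals $\lceil N/2\rceil$ in the first case and, if consecutive X/R ratios differ, $\lceil 2N/3\rceil$ in the second.

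**Index Terms**—DER Control; Equitable Control; Local Control; Minimum Rank.

## I. Introduction

Active power curtailment keeps distribution voltages within limits, but its burden depends on where a customer is connected. Removing this dependence is a constraint on all DERs jointly, whereas many feeders only support controllers that use local measurements. This paper studies when such controllers can satisfy that constraint exactly.

*Literature Review:* Fair curtailment is usually computed by centralized or distributed optimization [2], [3]; see [4], [5] for recent accounts of the fairness criteria. Droop-based and other decentralized schemes have been designed to even out the curtailment [6], [7]. Local rules that combine the voltage with the DER's own load appear in [8], and limits of local voltage regulation are proved in [9].

The closest work is that of Yuan, Cavraro, Zamzam, and Cortés [1]. They learn stable local functions of voltage and load, and penalize the inner products of the active setpoints with protected features. They note that a dimension count leaves room for one feature fewer than there are DERs. That count does not use locality. To our knowledge, it has not been determined whether local controllers can protect even one prescribed feature exactly while the loads vary independently.

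Our tools have classical antecedents. Identity (6) below is a form of network reciprocity. With active power only and a DER at every bus, the counting problem amounts to reducing the rank of a matrix by changing its diagonal [10], and resembles the maximum nullity problem for trees [11]. Lemma V.1 extends the wedge-product circulation used by Lovász [12] to two families of edge weights.

*Statement of Contributions:* All results concern the linearized radial model, and they fall into three groups.

First, when loads vary only at DER buses, we give closed-form controllers that protect one arbitrary feature per control channel. As long as they do not saturate, their accumulated inequity is bounded under every load sequence. With a DER at every bus, some triple of features cannot be protected unless all non-terminal lines have the same X/R ratio.

Second, for every DER placement, we bound the number of features that a monotone Lipschitz controller with negative Volt/Watt slopes can protect. Stable affine controllers attain the bound, under joint control for almost all line lengths.

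Third, for active power control, we characterize the protectable feature sets when the DERs have nonzero feature vectors and adjacent ones are not parallel. With a DER at every bus, we also show that tanh networks that protect a feature with no zero entry are constant away from the ends of the feeder.

*Notation:* We write $m\sim n$ for adjacent buses. A set of buses is *independent* if no two of them are adjacent. The symbols $e_i$, $I$, and $\wedge$ denote a standard basis vector, the identity matrix, and the exterior product. Vector inequalities hold entrywise.

## II. Distribution Grid Modeling

The feeder is a tree on $\{0\}\cup\mathcal N$, with $\mathcal N=\{1,\dots,N\}$. It is rooted at the substation $0$, whose only child is bus $1$. Line $n$ joins bus $n$ to its parent $\pi(n)$ and has resistance $r_n>0$ and reactance $x_n>0$. We also index a line by its two ends. The set $\mathcal T_n$ consists of $n$ and its descendants. The buses in $\mathcal C\subseteq\mathcal N$ host DERs, and $\mathcal L=\mathcal N\setminus\mathcal C$ is the set of load buses.

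We treat two cases together, according to the number $s$ of control channels.

- For $s=2$, the setpoint is $u_n=(p_n,q_n)$, the uncontrolled injection (the load) is $d_n=(d_n^p,d_n^q)$, and $\ell_n=(r_n,x_n)$.
- For $s=1$, all reactive powers are fixed, and $u_n=p_n$, $d_n=d_n^p$, $\ell_n=r_n$.

We set $u_n=0$ on $\mathcal L$. Powers and voltages are deviations from a reference operating point whose setpoints lie strictly within the DER limits. The linearized model of [1] then reads

$$v_0=0,\qquad v_n-v_{\pi(n)}=\ell_n^\top S_n,\qquad S_n:=\sum_{j\in\mathcal T_n}(u_j+d_j).\tag{1}$$

For $m,n\in\mathcal C$, let $R_{mn}>0$ and $X_{mn}>0$ be the resistance and reactance shared by the paths from $0$ to $m$ and to $n$.

A *controller* is a family of Lipschitz functions $g_n(v_n,d_n)\in\mathbb R^s$, $n\in\mathcal C$, whose components are non-increasing in $v_n$. The active component is $\gamma_n$ and the reactive one is $\xi_n$. The setpoints follow

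$$u_n(t+1)=(1-\epsilon)u_n(t)+\epsilon\, g_n(v_n(t),d_n(t)),\qquad 0<\epsilon\le1.\tag{2}$$

Let $L_q$ bound the absolute voltage slopes of the $\xi_n$, with $L_q=0$ if $s=1$. By [1, Thm. IV.1], for fixed loads and small enough $\epsilon$, the system has a globally asymptotically stable equilibrium if

$$L_q\,\|R^{1/2}\|\,\|R^{-1/2}\|\,\min_{\alpha\ge0}\|X-\alpha R\|<1.\tag{3}$$

Our impossibility results do not assume (3). They use the following fact instead.

**Lemma II.1** *(Well-posedness):* Suppose that $d_n=0$ and $u_n=-h_nv_n$, with $h_n\ge0$, throughout $\mathcal T_m$. Then the voltages in $\mathcal T_m$ are positive multiples of $v_{\pi(m)}$, and $S_m=-\bar h\,v_{\pi(m)}$ for some $\bar h\ge0$. Consequently, $I+RA+XB$ is invertible for all nonnegative diagonal $A,B$, and every controller has a unique equilibrium $(v(d),u(d))$, which is Lipschitz in $d$.

*Proof.* By induction from the leaves, $S_m=-\tilde h v_m$ with $\tilde h\ge0$. Then $v_{\pi(m)}=(1+\ell_m^\top\tilde h)v_m$, which completes the induction. Taking $m=1$ shows that $I+RA+XB$ has trivial kernel.

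Increments of the map $v_{\mathcal C}\mapsto v_{\mathcal C}-R\gamma-X\xi$ are given by such matrices, with $A,B$ in a compact set. The map is therefore bi-Lipschitz, with constants that depend only on the feeder and the Lipschitz constant of the controller. Its image is closed, and is open by invariance of domain, so the map is onto. The last claim follows. ∎

## III. Problem Formulation and Proposed Approach

Let the $k$ linearly independent columns of $Z\in\mathbb R^{|\mathcal C|\times k}$ be the protected features, and let $z_n\in\mathbb R^k$ collect their values at bus $n$. We evaluate the penalty of [1] at the closed-loop equilibrium. If the reference dispatch is orthogonal to the features, it equals $\|Z^\top p(d)\|$.

Let $\mathcal D\subseteq\mathbb R^{sN}$ be a nonempty connected open set of loads. A controller *protects* $Z$ on $\mathcal D$ if $Z^\top p(d)$ is constant there. Allowing any constant only strengthens the impossibility results, and our designs make it zero.

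Constant setpoints protect every feature but regulate nothing. We therefore call a controller *responsive* on $\mathcal D$ if, for some $\mu>0$, every $\gamma_n$ has voltage slopes at most $-\mu$ near each point $(v_n(d),d_n)$, $d\in\mathcal D$. The networks of [1] are responsive on bounded sets whenever each $\gamma_n$ depends on the voltage.

We call $Z$ *protectable* if some controller is responsive and protects $Z$ on some $\mathcal D$. Let $k_s^\star$ be the largest number of columns of a protectable $Z$, or zero if there is none. We ask which $Z$ are protectable, and what $k_s^\star$ is.

Our approach is to inject fictitious vectors $w_n\in\mathbb R^k$ at the DER buses, with $w_n=0$ on $\mathcal L$. Define their flows and their $k\times s$ potentials by

$$f_n=\sum_{j\in\mathcal T_n}w_j,\qquad \Theta_0=0,\qquad \Theta_n=\Theta_{\pi(n)}+f_n\ell_n^\top.\tag{4}$$

Write $\Theta_n=[\phi_n\ \ \psi_n]$ and $M_n=[z_n-\phi_n\ \ {-\psi_n}]$. Given slopes $h_n=(a_n,b_n)\ge0$, put $A=\operatorname{diag}(a_n)$ and $B=\operatorname{diag}(b_n)$. For $s=1$, we omit $\psi_n$ and $b_n$ and take $B=0$. We choose the $w_n$ as the rows of

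$$W=(I+AR+BX)^{-1}AZ.\tag{5}$$

The inverse exists by Lemma II.1 and transposition. Row by row, (5) says that $M_nh_n=w_n$.

Summation by parts in (1) gives $\sum_n w_nv_n=\sum_nf_n\ell_n^\top S_n=\sum_n\Theta_n(u_n+d_n)$. Hence, for all setpoints and loads,

$$Z^\top p=\sum_{n\in\mathcal C}(M_nu_n+w_nv_n)-\sum_{n\in\mathcal N}\Theta_nd_n.\tag{6}$$

The network-wide inequity is thus a sum of terms that can each be measured at one bus.

**Proposition III.1** *(Test for protectability):*

(a) For any nonnegative slopes, the equilibrium of the affine controller $g_n=-h_nv_n+G_nd_n$ satisfies

$$Z^\top p=\sum_{n\in\mathcal C}(M_nG_n-\Theta_n)d_n-\sum_{n\in\mathcal L}\Theta_nd_n.$$

(b) $Z$ is protectable if and only if, for some slopes with all $a_n>0$,

$$\Theta_n=0\ \ (n\in\mathcal L),\qquad \phi_n\in\operatorname{span}(w_n,\psi_n)\ \ (n\in\mathcal C).\tag{7}$$

In that case, an affine controller with these slopes gives $Z^\top p(d)=0$ for all $d$.

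*Proof.* Part (a) follows from (6) and $M_nh_n=w_n$. If $a_n>0$, the column space of $M_n$ is $\operatorname{span}(w_n,\psi_n)$. Thus (7) holds exactly when the $G_n$ can be chosen to annihilate every coefficient in (a).

It remains to reduce a responsive controller that protects $Z$ to an affine one. By Rademacher's theorem, its equilibrium map is differentiable at some point of $\mathcal D$. Let dots denote derivatives there, in a direction $\dot d$. Since $g_n$ is Lipschitz, $\dot u_n$ vanishes whenever $(\dot v_n,\dot d_n)$ does. Hence $\dot u_n=-h_n\dot v_n+G_n\dot d_n$ for some $h_n$ and $G_n$.

If some direction has $\dot d_n=0$ and $\dot v_n\ne0$, responsiveness and monotonicity give $a_n>0$ and $b_n\ge0$. Otherwise, $\dot v_n$ is a linear function of $\dot d_n$, and we may choose $h_n$ freely by adjusting $G_n$. The derivative is therefore the equilibrium map of an affine controller with all $a_n>0$, and it satisfies $Z^\top\dot p=0$. ∎

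## IV. Exactly Equitable Incremental Control

The next result gives explicit designs. The feeder model is needed only offline, to compute (4) and (5).

**Theorem IV.1** *(One feature per control channel):* Suppose that loads vary only at DER buses, so that $d_n=0$ on $\mathcal L$. Consider either of the following designs.

(i) For any $Z$ with $s$ columns, take $g_n=-h_nv_n+G_nd_n$, where $G_n=M_n^{-1}\Theta_n$ if $z_n\ne0$, and $G_n=-I$ otherwise.

(ii) For $s=2$, any single feature, and arbitrary Volt/Var functions $\xi_n$, compute (5) with $B=0$ and take

$$\gamma_n=-a_nv_n+\frac{\phi_nd_n^p+\psi_n\big(d_n^q+\xi_n(v_n,d_n)\big)}{z_n-\phi_n}.$$

Design (i) is well defined for almost all $(h_n)$, and design (ii) for almost all $(a_n)$. In both, $Z^\top p=0$ at every equilibrium. Moreover, for every load sequence, initial condition, and horizon $T$, the iterates of (2) satisfy

$$\sum_{t=0}^{T-1}Z^\top p(t)=\frac1\epsilon\sum_{n\in\mathcal C}M_n\big(u_n(0)-u_n(T)\big).\tag{8}$$

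*Proof.* The quantities to be inverted are rational in the slopes, so it suffices to show that they do not vanish identically. Take $B=0$ and $a_m=\tau\bar a_m$, with $\tau\to0$. For one feature,

$$z_n-\phi_n=z_n-\tau\sum_mR_{nm}\bar a_mz_m+O(\tau^2).$$

This is not identically zero, because $R_{nm}>0$ and $Z\ne0$. For two features,

$$\det M_n=-\tau\sum_mX_{nm}\bar a_m\det[z_n\ \ z_m]+O(\tau^2).$$

This is not identically zero when $z_n\neq0$, because $Z$ has rank two.

Both designs satisfy $M_ng_n=-w_nv_n+\Theta_nd_n$. For $z_n=0$ in (i), this uses $M_n=-\Theta_n$. Identity (6) therefore becomes $Z^\top p=\sum_nM_n(u_n-g_n)$. The right side vanishes at an equilibrium, and it telescopes under (2) to give (8). ∎

The slopes in (i) can be chosen to meet (3), so exact equity is compatible with global stability. In (ii), the $\xi_n$ may be learned, nonlinear, or saturating. If they are non-increasing and satisfy (3), stability follows whenever $L_q|\psi_n|\le|w_n|$ for all $n$, since each $\gamma_n$ is then non-increasing.

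Clipping the $g_n$ to the DER limits preserves these stability conditions. It also preserves $Z^\top p=0$ at every load whose unclipped equilibrium is feasible. While the setpoints stay within their limits without clipping, (8) bounds the accumulated inequity independently of $T$, however fast the loads change.

With a DER at every bus, every pair of features is therefore protectable under joint control. This does not extend to triples.

**Proposition IV.2** *(Three features):* Let $s=2$ and $\mathcal C=\mathcal N$. If all lines that do not end in a leaf have the same X/R ratio, every $Z$ is protectable. Otherwise, some $Z$ with three columns is not protectable.

*Proof.* In the first case, let $\sigma$ be the common value of $r_n/x_n$. Then $\phi_n-\sigma\psi_n$ equals $0$ at a non-leaf and $(r_n-\sigma x_n)w_n$ at a leaf, so (7) holds.

In the second case, let $j$ be a non-leaf of least depth whose line differs in ratio from line $1$. Put $i=\pi(j)$, and let $n$ be a child of $j$. If $Z=[e_i\ e_j\ e_n]$ were protectable, an affine controller with all $a_m>0$ would give $p_i=p_j=p_n=0$ for all loads.

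Take $d_n=(1,0)$ and all other loads zero. Then $v_i=v_j=0$. By Lemma II.1, $S_i=S_j=S_n$, and (1) gives $\ell_j^\top S_n=0$.

Along the path from $1$ to $i$, put $\eta_m=\ell_1^\top S_m$. Each increment $v_m-v_{\pi(m)}$ is a positive multiple of $\eta_m$. By Lemma II.1, the next value of $\eta$ is $\eta_m$ plus a nonnegative multiple of $v_m$. Thus $v_i=0$ forces $\eta_1=0$, and then $\eta_i=0$.

Since $\ell_1$ and $\ell_j$ are independent, $S_n=0$. Hence $v_n=0$, and the subtrees below $n$ inject nothing. This gives $p_n=-1$, a contradiction. ∎

## V. The Number of Protected Features

Particular feature sets may be protectable beyond the guarantee of Theorem IV.1. To count them, we use a conservation law that holds because the feeder has no cycles.

**Lemma V.1** *(Vanishing circulation):* Let $\Omega_n=\phi_n\wedge\psi_n$ if $s=2$, and $\Omega_n=\phi_n$ if $s=1$. Under (7), $f_n\wedge\Omega_{\pi(n)}=0$ on every line.

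*Proof.* The columns of $\Theta_n$ and $\Theta_{\pi(n)}$ differ by multiples of $f_n$, so $J_n:=f_n\wedge\Omega_{\pi(n)}=f_n\wedge\Omega_n$. Summing over the children $c$ of $n$ and using (7),

$$J_n-\sum_cJ_c=w_n\wedge\Omega_n=0.$$

Induction from the leaves gives $J_n=0$. ∎

A *labeling* assigns a subspace $V_n\subseteq\mathbb R^s$ to each bus, with $V_n=\{0\}$ on $\mathcal L\cup\{0\}$ and

$$V_n+\mathbb R\ell_n=V_{\pi(n)}+\mathbb R\ell_n\qquad(n\in\mathcal N).\tag{9}$$

Line $n$ is *free* if $\ell_n\in V_n$ and $V_{\pi(n)}\ne\mathbb R^s$. A load bus is *exposed* if it has a neighbor with a nonzero label. Define

$$\nu_s=\max_{\text{labelings}}\big(\#\text{free lines}-\#\text{exposed buses}\big).$$

The main result, proved in Appendix A, identifies this number with $k_s^\star$.

**Theorem V.2** *(Maximum number of protected features):* For every radial feeder and DER placement, $k_1^\star=\nu_1$ and $k_2^\star\le\nu_2$. For any fixed X/R ratios, $k_2^\star=\nu_2$ for almost all resistances. In these cases of equality, the maximum is attained by affine controllers that satisfy (3).

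The proof shows that the only labels needed at a bus are $\{0\}$, $\mathbb R^s$, $e_1^\perp$, and the spans of the vectors $\ell$ of its incident lines. Dynamic programming over the tree therefore computes $\nu_s$ in polynomial time.

**Corollary V.3** *(Explicit values):*

(a) $k_1^\star$ is the maximum, over independent sets $\mathcal I\subseteq\mathcal C$, of $|\mathcal I|$ minus the number of load buses adjacent to $\mathcal I$. If $\mathcal C=\mathcal N$, it is the independence number of the tree on $\mathcal N$, which is $\lceil N/2\rceil$ for a line.

(b) On a line with $\mathcal C=\mathcal N$ whose consecutive X/R ratios differ, $\nu_2=\lceil2N/3\rceil$. If $N\ge5$, the vectors $z_1,\dots,z_5$ of any protectable $Z$ are linearly dependent. Thus no five features in general position are protectable.

(c) If every DER bus has a child whose subtree contains no DER, then $k_1^\star=k_2^\star=0$.

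*Proof.* (a) For $s=1$, condition (9) is vacuous. By the reduction in Appendix A, the buses labeled $\mathbb R$ may be taken to be independent. Their lines are then exactly the free ones.

(b) If lines $n$ and $n+1$ are free, (9) gives $V_{n+1}=\mathbb R^2$, so line $n+2$ is not free. Hence $\nu_2\le N-\lfloor N/3\rfloor$. Equality holds for the labels

$$V_{3j+1}=\mathbb R\ell_{3j+1},\qquad V_{3j+2}=\mathbb R^2,\qquad V_{3j+3}=\mathbb R\ell_{3j+4},$$

where $\ell_{N+1}:=(0,1)$. By (5), the vectors $z_1,\dots,z_5$ lie in the span of the flows $f_n$ with $n\le6$. At most four of these lines are free, and Appendix A shows that their flows span the others.

(c) For such a child $c$ of $n$, we have $f_c=0$, so $\Theta_n=\Theta_c=0$. All potentials then vanish, and $W=0$. ∎

For example, equal sharing of all setpoint changes requires $N-1$ features. No responsive controller achieves it on the line of (b) once $N\ge6$.

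Within a fixed class of controllers, a failure of exact equity also limits approximate equity.

**Corollary V.4** *(Penalty floor):* Suppose that $Z$ is not protectable. Let $d$ be uniform on a bounded open box centered at $0$, and fix $L,\mu>0$. There is $c>0$ such that $\mathbb E\|Z^\top p(d)-\zeta\|\ge c$ for every $\zeta\in\mathbb R^k$ and every $L$-Lipschitz controller in which each $\gamma_n$ has voltage slopes at most $-\mu$ on a box containing its equilibrium inputs.

*Proof.* Suppose the expectation tends to zero along a sequence. Let $\Pi$ be the coordinatewise projection onto the closed input box, and replace $\gamma_n$ by $\gamma_n\circ\Pi-\mu(v_n-\Pi v_n)$. This preserves the equilibria and makes the slope bound global. Shift $(v,u)$ so that the equilibrium at $d=0$ is the origin.

By Lemma II.1 and the Arzelà–Ascoli theorem, a subsequence of the controllers and their equilibrium maps converges locally uniformly. The limit is responsive and protects $Z$, a contradiction. ∎

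## VI. Equity Without Reactive Power Support

For $s=1$, we can also describe which features can be protected and which controllers protect them. Put $\lambda_n=\sum_{m\sim n}1/r_{mn}$, where the sum includes the substation.

**Theorem VI.1** *(Local balance of features):* Let $s=1$. Suppose that $z_n\ne0$ on $\mathcal C$ and that adjacent DERs have linearly independent feature vectors. Set $z_n=0$ on $\mathcal L$. Then $Z$ is protectable if and only if there are an independent set $\mathcal I\subseteq\mathcal C$ and numbers $c_{nm}>0$ such that

$$z_n+\sum_{m\in\mathcal I,\ m\sim n}c_{nm}z_m=0\qquad(n\in\mathcal N\setminus\mathcal I).\tag{10}$$

*Proof.* Equations (4) and (5) give $w_n=\sum_{m\sim n}(\phi_n-\phi_m)/r_{mn}$ on $\mathcal N$, and $w_n=a_n(z_n-\phi_n)$ on $\mathcal C$.

Assume (7), and let $\mathcal I=\{n:\phi_n\ne0\}$. On $\mathcal I$, the vector $w_n$ is parallel to $\phi_n$, and hence so is $z_n$. Lemma V.1 gives $\phi_m\wedge\phi_n=0$ for $m\sim n$, so $\mathcal I$ is independent. For $m\in\mathcal I$, it follows that

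$$\phi_m=t_mz_m,\qquad t_m=a_m/(a_m+\lambda_m).$$

For $n\notin\mathcal I$, we obtain $w_n=-\sum_{m\in\mathcal I,\,m\sim n}t_mz_m/r_{mn}$. This equals $a_nz_n$ on $\mathcal C$ and zero on $\mathcal L$, which gives (10).

Conversely, assume (10). The lines between $\mathcal I$ and $\mathcal N\setminus\mathcal I$ form a forest. We can therefore choose positive numbers $t_m$, $m\in\mathcal I$, and $a_n$, $n\notin\mathcal I$, with $t_m=a_nc_{nm}r_{mn}$ on each such line. Scale them so that all $t_m<1$, and set $a_m=\lambda_mt_m/(1-t_m)$ on $\mathcal I$. The potential equal to $t_mz_m$ on $\mathcal I$ and to zero elsewhere satisfies (5) and (7). ∎

Condition (10) does not involve the impedances. It fails whenever one feature is positive at two adjacent DERs and at all their DER neighbors. Centered electrical distance has this property on a long, uniform line of DERs. There, distance alone is protectable, but distance together with a generic second feature is not.

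Finally, call a bus *inner* if it and each of its neighbors in $\mathcal N$ have at least two neighbors in $\mathcal N$. The next result, proved in Appendix B, does not assume responsiveness.

**Theorem VI.2** *(Rigidity of equitable controllers):* Let $s=1$ and $\mathcal C=\mathcal N$, and let a controller protect on $\mathcal D$ a feature with no zero entry. Suppose that either all $\gamma_m$ are $C^1$, or all $d_m+\gamma_m(v_m,d_m)$ are strictly increasing in $d_m$. Then, for each inner bus $n$, there are constants $c_0,\dots,c_3$ such that

$$z_np_n=c_0+c_1v_n+(c_2+c_3v_n)(\lambda_nv_n-p_n-d_n)\tag{11}$$

at equilibrium throughout $\mathcal D$. In particular:

(a) If $p_n$ is constant on a nonempty open subset of $\mathcal D$, it is constant on $\mathcal D$.

(b) If $\gamma_n$ is bounded and real-analytic on $\mathbb R^2$, it is constant.

In this setting, part (a) says that an inner DER cannot leave a deadband while equity remains exact. Part (b) applies to the tanh networks of [1]. Adding a linear skip connection removes that obstruction, since the architecture then contains design (i) of Theorem IV.1.

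## VII. Case Study

The following example can be checked by hand. Take a line of four DER buses with $s=1$ and $r_n=a_n=1$. The feature $z=(-1,-1,1,1)$ asks the near and far halves of the feeder to curtail equally. Equations (4) and (5) give $\phi=(-15,-11,16,25)/34$, so that

$$(G_1,G_2,G_3,G_4)=\left(\tfrac{15}{19},\tfrac{11}{23},\tfrac89,\tfrac{25}9\right).$$

The equilibrium of $\gamma_n=-v_n+G_nd_n$ is

$$p=\begin{bmatrix}2&-5&-1&-1\\-5&-4&-3&-3\\-2&-6&0&-8\\-1&-3&-4&4\end{bmatrix}\begin{bmatrix}d_1/19\\d_2/23\\d_3/9\\d_4/9\end{bmatrix}.$$

Thus $p_1+p_2=p_3+p_4$ for all loads. For uncorrelated loads with zero mean and unit variance, the costs are as follows.

| Controller | $\mathbb E\Vert v\Vert^2$ | $\mathbb E(z^\top p)^2$ |
|---|---|---|
| None | 70 | 0 |
| Plain droop, $G_n=0$ | 1.18 | 1.06 |
| Theorem IV.1 | 8.58 | 0 |

The cost of equity has a simple form for $s=1$. The voltages under design (i) are those of plain droop with each load $d_n$ multiplied by $1+G_n$.

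## VIII. Conclusions

On a linearized radial feeder whose varying loads all sit at DER buses, unsaturated local controllers can protect any one feature per control channel exactly. Beyond that guarantee, the number of features that responsive controllers can protect is limited by the tree, the DER placement, and the pattern of X/R ratios. Nonlinear controllers protect no more than affine ones.

Under joint control, we have not given an explicit description of all protectable triples, nor the value of $k_2^\star$ at the exceptional resistances. Future work could address these cases and quantify the inequity caused by line losses, impedance errors, and saturation.

## Appendix A: Proof of Theorem V.2

If all $a_n>0$, (5) is an invertible linear correspondence between $Z$ and $W$. By Proposition III.1, $k_s^\star$ is therefore the largest rank of a matrix $W$ satisfying (7). This condition does not involve the slopes, so they can be chosen to satisfy (3).

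*Upper bound.* Let $W$ satisfy (7), and let $V_n$ be the row space of $\Theta_n$. By (4), this is a labeling. The rank of $W$ is the dimension of the span of the flows $f_n$.

We claim that, if line $n$ is not free, then $f_n$ lies in the column space of $\Theta_{\pi(n)}$. There are two cases.

- If $\ell_n\notin V_n$, choose $y\perp V_n$ with $\ell_n^\top y=1$. Then $0=\Theta_ny=\Theta_{\pi(n)}y+f_n$.
- If $V_{\pi(n)}=\mathbb R^s$, then $\Omega_{\pi(n)}\ne0$, and the claim follows from Lemma V.1.

The flow of a non-free line is thus spanned by the flows upstream of it.

Now let $m$ be an exposed bus. Some line incident to $m$ carries a nonzero flow. Since $w_m=0$, we have $f_m=\sum_cf_c$ over the children of $m$, so some child $c$ has $f_c\neq0$. Then $V_c=\mathbb R\ell_c$, and line $c$ is free. Mark one such line for each exposed bus. Its flow is spanned by $f_m$ and the flows of its siblings.

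Order the lines by depth, placing each marked line after its siblings. Only free, unmarked lines can enlarge the span of the preceding flows. Hence $\operatorname{rank}W\le\nu_s$.

*Reduction of labelings.* Take an optimal labeling, and let $H=e_1^\perp\subset\mathbb R^s$. Since resistances are positive, $H\oplus\mathbb R\ell_n=\mathbb R^s$ for every line.

If $V_n=V_{\pi(n)}=\mathbb R^s$, replace $V_n$ by $H$. This preserves (9) and exposes no new bus. It loses no free line, because no line incident to $n$ was free. Repeating this step, we may assume that no two adjacent buses are labeled $\mathbb R^s$.

For $s=2$, also replace by $H$ each one-dimensional label that contains the vector $\ell$ of no incident line. This affects neither (9) nor the count. Every label of dimension $s-1$ now has the form $V_m=y_m^\perp$. Here $y_m=1$ if $s=1$, and $y_m=(1,-\sigma_m)$ if $s=2$, where $\sigma_m$ is zero or the ratio $r/x$ of a line.

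*Lower bound.* We construct scalar flows $f_n$ and potentials $\theta_n=\theta_{\pi(n)}+f_n\ell_n\in V_n$ from the root downward, starting with $\theta_0=0$.

On a free line, choose $f_n$ arbitrarily. Then $\theta_n\in V_n$ by (9). On any other line, $\ell_n\notin V_n$, since otherwise both of its ends would be labeled $\mathbb R^s$. By (9), exactly one value of $f_n$ then gives $\theta_n\in V_n$, and it depends linearly on $\theta_{\pi(n)}$.

The injections $w_n=f_n-\sum_cf_c$ obtained in this way form a linear space whose dimension is the number of free lines. At an unexposed load bus all incident flows vanish, so $w_n=0$. Imposing $w_n=0$ at the exposed buses leaves a subspace of dimension at least $\nu_s$. Let the columns of $W$ be a basis of this subspace.

It remains to check (7). At a load bus, $\Theta_n=0$ by construction. At a DER bus with $V_n\ne\mathbb R^s$, either $\phi_n=0$ or $\phi_n=\sigma_n\psi_n$, so (7) holds there.

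Suppose that $V_n=\mathbb R^s$. By (9) and the reduction, every neighbor $m$ has $V_m=y_m^\perp$, with $\ell_{mn}^\top y_m\ne0$. Multiplying (4) by $y_m$ on each incident line and summing gives

$$w_n=\sum_{m\sim n}\frac{\Theta_ny_m}{\ell_{mn}^\top y_m}.$$

The coefficient of $\phi_n$ on the right is $\lambda_n>0$ if $s=1$. If $s=2$, it is

$$\sum_{m\sim n}\frac1{r_{mn}\,(1-\sigma_mx_{mn}/r_{mn})}.$$

For fixed X/R ratios, the labeling can be kept fixed, and this is a nonzero linear form in the conductances $1/r_{mn}$. It therefore vanishes only on a null set of resistances. Whenever it is nonzero, $\phi_n\in\operatorname{span}(w_n,\psi_n)$. This proves (7), and hence $k_s^\star\ge\nu_s$. ∎

## Appendix B: Proof of Theorem VI.2

Under either hypothesis, $d_m+\gamma_m$ is strictly monotone in $d_m$ near each equilibrium. In the $C^1$ case, this follows by applying Proposition III.1(a) to the linearized controller. With $G_m=\partial\gamma_m/\partial d_m$, it gives

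$$(z_m-\phi_m)(1+G_m)=z_m\ne0.$$

Put $y_m=\sum_{j\sim m}v_j/r_{jm}$. By (1), $y_m=\lambda_mv_m-p_m-d_m$. The map $(v_m,d_m)\mapsto(v_m,\lambda_mv_m-\gamma_m-d_m)$ is locally injective, and hence a local homeomorphism. Locally, then, $z_mp_m=F_m(v_m,y_m)$ with $F_m$ continuous.

Moreover, $v$ locally determines $d$, so $d\mapsto v(d)$ is an open map by invariance of domain. Around each equilibrium there is thus a ball of vectors $v\in\mathbb R^N$ on which

$$\sum_mF_m\big(v_m,y_m(v)\big)\ \text{ is constant.}\tag{12}$$

Assume first that the $F_m$ are smooth. If $m$ has two neighbors $i,j\in\mathcal N$, only the $m$-th term of (12) depends on both $v_i$ and $v_j$, because the feeder is a tree. Differentiating in these two variables gives $\partial_y^2F_m=0$, so

$$F_m=\alpha_m(v_m)+\beta_m(v_m)y_m.$$

This applies to the inner bus $n$ and to each of its neighbors $m\in\mathcal N$. Differentiating (12) in $v_n$ and $v_m$ gives $\beta_n'(v_n)+\beta_m'(v_m)=0$, so $\beta_n$ is affine. Differentiating twice in $v_n$ then gives $\alpha_n''=0$. Therefore $F_n\in\operatorname{span}(1,v_n,y_n,v_ny_n)$.

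For continuous $F_m$, mollify (12) in $v$. Each term remains a function of $(v_m,y_m)$ and converges uniformly on a smaller ball. The conclusion passes to the limit, since a four-dimensional space of functions is closed.

The four functions are linearly independent on every nonempty open subset of $\mathcal D$. Their coefficients are thus locally unique, and hence constant on the connected set $\mathcal D$. This proves (11) and (a).

For (b), identity (11) holds with $p_n=\gamma_n(v_n,d_n)$ on an open subset of $\mathbb R^2$, and therefore everywhere by analyticity. Since $\gamma_n$ is bounded, letting $d_n\to\infty$ gives $c_2=c_3=0$. Letting $v_n\to\infty$ then gives $c_1=0$. ∎

## References

[1] Z. Yuan, G. Cavraro, A. S. Zamzam, and J. Cortés, "Unsupervised learning for equitable DER control," *Power Systems Computation Conference*, 2024, arXiv:2403.11068.

[2] M. Liu et al., "On the fairness of PV curtailment schemes in residential distribution networks," *IEEE Trans. Smart Grid*, vol. 11, pp. 4502–4512, 2020.

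[3] S. Poudel, M. Mukherjee, R. Sadnan, and A. P. Reiman, "Fairness-aware distributed energy coordination for voltage regulation in power distribution systems," *IEEE Trans. Sustain. Energy*, vol. 14, no. 3, pp. 1866–1880, 2023.

[4] P. F. C. de Carvalho, Z. Liu, M. U. Hashmi, and D. Van Hertem, "Fairness for distribution network operations and planning," arXiv:2604.27669, 2026.

[5] J. G. Matt, I. Shilov, and S. Bolognani, "A welfarist perspective on fair generation curtailment," arXiv:2605.03860, 2026.

[6] R. Tonkoski, L. A. C. Lopes, and T. H. M. El-Fouly, "Coordinated active power curtailment of grid connected PV inverters for overvoltage prevention," *IEEE Trans. Sustain. Energy*, vol. 2, no. 2, 2011.

[7] Y. Z. Gerdroodbari, R. Razzaghi, and F. Shahnia, "Decentralized control strategy to improve fairness in active power curtailment of PV inverters in low-voltage distribution networks," *IEEE Trans. Sustain. Energy*, vol. 12, no. 4, pp. 2282–2292, 2021.

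[8] K. Turitsyn, P. Šulc, S. Backhaus, and M. Chertkov, "Options for control of reactive power by distributed photovoltaic generators," *Proc. IEEE*, vol. 99, no. 6, 2011.

[9] S. Bolognani, R. Carli, G. Cavraro, and S. Zampieri, "On the need for communication for voltage regulation of power distribution grids," *IEEE Trans. Control Netw. Syst.*, vol. 6, no. 3, 2019.

[10] A. Shapiro, "Rank-reducibility of a symmetric matrix and sampling theory of minimum trace factor analysis," *Psychometrika*, vol. 47, 1982.

[11] C. R. Johnson and A. Leal Duarte, "The maximum multiplicity of an eigenvalue in a matrix whose graph is a tree," *Linear Multilinear Algebra*, vol. 46, 1999.

[12] L. Lovász, "Steinitz representations of polyhedra and the Colin de Verdière number," *J. Combin. Theory Ser. B*, vol. 82, 2001.
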